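# The critical penalty for detecting multiple changepoints in signals that follow a linear recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalised cost methods estimate changepoints by minimising a residual sum of squares plus a penalty for each change. For data of length $T$, a penalty just above $2\log T$ is known to suffice in several models. We determine how large the penalty has to be. Suppose that, between changes, the signal obeys a linear recurrence with roots in $(0,1]$. This covers changes in mean, changes in slope, discrete splines of every order, and spikes with several rise and decay times. For any number of detectable changes we give an explicit critical penalty. The estimator is consistent above it, and overfits below it, subject to a regularity condition in one regime. We also treat complex roots for data with no change. For seasonal models the critical penalty is $\frac{2}{d+1}\log T$, where $d$ is the largest multiplicity of a unit root. For a sinusoid it depends on the irrationality exponent of the period, and takes every value from $\frac23\log T$ to $\log T$.

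## 1 Introduction

Statisticians have studied changes in a sequence of observations since at least Page (1955). The question of how many changes have occurred arises wherever long ordered records are collected, from genomics to the imaging of neural activity.

Available procedures include wild binary segmentation (Fryzlewicz, 2014), multiscale testing (Frick et al., 2014) and narrowest-over-threshold detection (Baranowski et al., 2019). We study the penalised cost estimator, which fits all changes at once and charges a penalty $\beta$ for each. This penalty is its only tuning parameter.

The same criterion serves for many types of change. Exact algorithms exist for changes in mean (Killick et al., 2012), changes in slope (Fearnhead et al., 2019) and spikes followed by exponential decay (Jewell and Witten, 2018). A common default is the Schwarz penalty, $2\log T$.

Existing theory gives sufficient penalties. For changes in mean, Yao (1988) proved consistency of the Schwarz criterion. Wang et al. (2020) allow many changes, with an unspecified multiple of $\log T$, and Verzelen et al. (2020) obtain optimal rates with a multiscale penalty. For changes in slope, Fearnhead et al. (2019) need a large multiple of $\log T$, and Do et al. (2026) treat vector-valued data with a penalty of larger order.

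The closest work, and our starting point, is Zheng, Eckley and Fearnhead (2022). They relate the multiple changepoint problem to local regions containing at most one change. They deduce that $(2+\epsilon)\log T$ suffices for the mean, slope and spike models, when the number of changes is $o(\log T)$. For changes in mean they note empirical evidence that this value is tight, and it is the smallest for which the standard argument works (Fearnhead and Fryzlewicz, 2024). These results leave open what penalty is necessary, and how it depends on the type of change.

Our first contribution answers this for every recurrence with roots in $(0,1]$. Let $p$ be its order and $L_1\ge\dots\ge L_p$ its decay times, with $L_k=1$ for $k>p$. Let there be $m$ changes, and let $W$ be the total length of the windows needed to detect them. The critical penalty is
$$\beta^*=\max_{1\le k\le p+1}\ \frac2k\log\Big(\frac{T}{L_k}+\frac{W}{L_{k+1}}+m\Big).$$
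The roots and the signal may depend on $T$, and $m$ may be of order $T$. The lower bound applies to individual signals, and not only to a worst case. The formula also shows that single-change problems determine the penalty when $m=T^{o(1)}$, and that they need not do so when $m$ is a power of $T$.

Our second contribution is to work out the consequences for particular models, and to go beyond real roots. The three models of Zheng et al. (2022) turn out to have different critical penalties. For splines of order $p$, lowering the penalty reduces the energy needed to detect a single change by a factor of $p$. For oscillating signals the critical penalty depends on the arithmetic of the period, so no rule based on counting parameters can produce it.

Several ideas come from elsewhere. Shen et al. (2020) showed that the number of knots needed to form a narrow bump separates two rates in spline estimation. We approximate a scan at a scale-dependent resolution as in Arias-Castro et al. (2005). Our lower bound uses the classical Gaussian mixture argument (Ingster and Suslina, 2003), and Appendix C makes the usual zero counting for splines quantitative (Schumaker, 2007). The minimal penalties of Birgé and Massart (2007) concern estimation risk rather than the number of changes.

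## 2 General Framework

### 2.1 Problem setup

We observe $x=f+\varepsilon\in\mathbb R^T$, where the $\varepsilon_t$ are independent standard Gaussian variables. Let $B$ be the backshift, $(Bg)_t=g_{t-1}$. For fixed $p\ge1$, put
$$D=\prod_{i=1}^p(1-\alpha_iB),\qquad 1\ge\alpha_1\ge\dots\ge\alpha_p>0 .$$
The *changes* of $g\in\mathbb R^T$ are the elements of $J(g)=\{t:\ p<t\le T,\ (Dg)_t\ne0\}$. The estimator $\hat f$ is any minimiser of
$$\|x-g\|^2+\beta|J(g)|. \tag{2.1}$$
Its changes are $\hat\tau_1<\dots<\hat\tau_{\hat m}$.

The true signal $f$ has changes $\tau_1<\dots<\tau_m$, of sizes $\Delta_j=(Df)_{\tau_j}$. With $\tau_0=0$ and $\tau_{m+1}=T$, the segment lengths are $\delta_j=\tau_j-\tau_{j-1}$. The *decay times* are
$$L_0=T,\qquad L_i=\min\{T,(1-\alpha_i)^{-1}\}\quad(1\le i\le p),\qquad L_i=1\quad(i>p).$$
Everything except $p$ may depend on $T$. Intervals are sets of integers, and a subscript $I$ on a norm or inner product restricts the sum to $I$.

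We will use two consequences of optimality.

**Lemma 2.1.** *Let $F,u\in\mathbb R^T$, let $v=\hat f-F$, and let $I$ be an interval. Then*
$$\beta\{|J(\hat f)\cap I|-|J(F)\cap I|-2p\}\le 2\langle x-F,v\rangle_I-\|v\|_I^2, \tag{2.2}$$
$$\langle x-\hat f,u\rangle^2\le\beta\,|J(u)|\,\|u\|^2. \tag{2.3}$$

### 2.2 Local region conditions

We measure the strength of a change of size $\Delta$, seen through a window of length $n$, by
$$\mathcal S(\Delta,n)=\frac{\Delta^2}{n}\prod_{i=1}^p\min(n,L_i)^2 .$$
Let $A$ be a sufficiently large constant depending only on $p$. Let $w_j$ be the least positive integer $n$ with $\mathcal S(\Delta_j,n)\ge A\log T$, and put $W=\sum_jw_j$.

**Condition 2.1.** Every $w_j$ exists, and $100p(p+1)\,w_j\le\min(\delta_j,\delta_{j+1})$.

For the mean and slope models this is the usual requirement that each change has strength at least a multiple of $\log T$, together with a constant minimum segment length. The next condition is needed only for one case of the lower bound.

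**Condition 2.2.** As $T\to\infty$,
$$\frac1m\sum_{j=1}^m\Big|\log\frac{\delta_{j+1}}{\delta_j}\Big|=O(1),\qquad \min_j\frac{\mathcal S\big(\Delta_j,\min(\delta_j,\delta_{j+1},L_1)\big)}{\log T}\to\infty .$$

Define
$$N_k=\frac T{L_k}+\frac W{L_{k+1}}+m,\qquad \beta^*=\max_{1\le k\le p+1}\frac2k\log N_k. \tag{2.4}$$
Under Condition 2.1, $\frac2{p+1}\log T\le\beta^*\le2\log(3T)$.

Informally, $N_k$ counts the nearly independent ways in which $k$ spurious changes can fit noise.

- A group of $k$ adjacent changes can cancel the $k-1$ slowest modes of the recurrence. This leaves a bump of width $L_k$, which can go in $T/L_k$ places.
- Within $w_j$ of $\tau_j$, the group can borrow the change that has to be fitted anyway. The bump then has width $L_{k+1}$.
- Each true segment offers at least one opportunity.

The best of $N_k$ opportunities lowers the residual sum of squares by about $2\log N_k$, at a price of $k\beta$.

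To make this precise, let the *zone* of $\tau_j$ be $Z_j=[\tau_j-r_j,\tau_j+r_j]$, where $r_j=p(w_j-1)$. Cut $[1,T]$ after each point $\lfloor(\tau_j+\tau_{j+1})/2\rfloor$, $1\le j<m$, and call the pieces *cells*. If $m\le1$ there is one cell. A *local region* is a union of consecutive cells, and $R_M(j)$ is the union of the cells whose index is within $M$ of $j$.

The *excess* $q_R(F)$ of a signal $F$ in a local region $R$ is its number of changes in $R$, minus the number of zones in $R$ in which it has a change. We call $g$ *$q$-admissible* on $R$ if it has at most $q$ changes in $R$ once we disregard the true changepoints and one point of each zone. Thus $F-f$ is $q_R(F)$-admissible.

**Proposition 2.1.** *Assume Condition 2.1, and fix $M,Q\ge1$. There is a constant $C$ such that, with probability tending to one,*
$$\langle\varepsilon,g\rangle_R^2\le(q\beta^*+C\log\log T)\,\|g\|_R^2 \tag{2.5}$$
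*for all local regions $R$ of at most $2M+1$ cells, all $1\le q\le Q$, and all $g$ that are $q$-admissible on $R$. For any single such $R$ the same holds with $q=0$, with probability tending to one uniformly in $R$.*

### 2.3 Global changepoint consistency

**Theorem 2.1.** *Assume Condition 2.1, and fix $\epsilon>0$.*

*(i) If $\beta^*+\epsilon\log T\le\beta\le3\log T$, then*
$$\mathbb P\big(\hat m=m\ \text{ and }\ |\hat\tau_j-\tau_j|\le p(w_j-1)\text{ for all }j\big)\to1 .$$

*(ii) Suppose that $\liminf\{\beta^*-2\log\max(m,1)\}/\log T>0$, or that Condition 2.2 holds. If $0<\beta\le\beta^*-\epsilon\log T$, then $\mathbb P(\hat m>m)\to1$.*

The proof is in Appendix A. The main obstacle is that continuity constraints link the segments. Replacing $\hat f$ by $f$ on a region can create $2p$ new changes, and their cost is of the same order as the quantity we wish to determine.

We therefore make the replacement at places where the two signals are already close, and repair the joins by adjusting the sizes of existing changes. For part (ii) we construct many signals with additional changes. The estimator detects the additional changes in each of them, although their mixture cannot be distinguished from $f$.

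The theorem tells us when the local-to-global principle of Zheng et al. (2022) is exact. For $m\ge1$, let $\beta_j^*$ be the value of (2.4) for a signal of length $T$ that has only the $j$th change. The following is immediate from (2.4).

**Corollary 2.1.** *We have $\max_j\beta^*_j\le\beta^*\le\max_j\beta_j^*+2\log m$. In particular, if $m=T^{o(1)}$, the critical penalty equals that of the worst single-change problem up to $o(\log T)$.*

## 3 Applications

In Sections 3.1 to 3.3 we assume Condition 2.1 unless stated otherwise, and evaluate (2.4), with $\log0=-\infty$. Proofs of the other results are in Appendix B.

### 3.1 Change-in-mean problem

The simplest case is $D=1-B$. Here $w_j=\lceil A\log T/\Delta_j^2\rceil$, and $\beta^*=\max\{\log T,2\log W\}+O(1)$.

This case shows that the restriction in Corollary 2.1 is needed. Given $0<a<1$, choose $b\ge0$ with $\frac12<a+b<1$. Take about $T^a$ equally spaced changes, with $w_j$ of order $T^b$. To first order, each change alone has critical penalty $\max(1,2b)\log T$. Together they require the strictly larger value $2(a+b)\log T$.

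### 3.2 Change-in-slope problem

For $D=(1-B)^2$ the fitted signals are continuous and piecewise linear. More generally, $D=(1-B)^p$ gives discrete splines of degree $p-1$, and $w_j=\lceil(A\log T/\Delta_j^2)^{1/(2p-1)}\rceil$.

**Corollary 3.1.** *For $D=(1-B)^p$,*
$$\beta^*=\max\Big\{\frac2{p+1}\log T,\ \frac2p\log W,\ 2\log m\Big\}+O(1).$$

Thus $(1+\epsilon)\log T$ is consistent for changes in slope whenever $m\le\sqrt T$. The full Schwarz penalty is needed only when $m=T^{1-o(1)}$.

Under in-fill asymptotics, $m\ge1$ is fixed and $|\Delta_j|$ is of order $T^{1-p}$. For $p\ge2$ the critical multiple of $\log T$ is then $4(p-1)/\{p(2p-1)\}$. For $p\ge3$ this exceeds $2/(p+1)$, so calibrating the penalty on data with no change leads to overfitting.

A smaller penalty also gives more power. The next result does not need Condition 2.1.

**Proposition 3.1.** *Let $D=(1-B)^p$, and let $f$ have exactly one change, of any size and position. Let $E$ be the squared distance from $f$ to the polynomials of degree less than $p$. Suppose $(2/p+\epsilon)\log T\le\beta\le3\log T$. Then $\mathbb P(\hat m=1)\to1$ if $E\ge\beta+\epsilon\log T$, and $\mathbb P(\hat m=0)\to1$ if $E\le\beta-\epsilon\log T$.*

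### 3.3 Spike and exponential decay problem

The model of Jewell and Witten (2018) has $D=1-\alpha_1B$. Calcium indicators with a finite rise time are modelled with $p=2$ (Friedrich et al., 2017). Then $L_1$ is the decay time and $L_2$ the rise time.

**Corollary 3.2.** *For $p=1$,*
$$\beta^*=\max\{2\log(T/L_1),\ 2\log W,\ \log T\}+O(1).$$
*For $p=2$,*
$$\beta^*=\max\Big\{2\log\frac T{L_1},\ 2\log\frac W{L_2},\ 2\log m,\ \log\frac T{L_2},\ \log W,\ \frac23\log T\Big\}+O(1).$$

For a fixed decay rate $\alpha_1<1$, the constant $2$ is therefore sharp. Now take $p=1$ in the in-fill regime $\alpha_1=e^{-c/T}$ considered by Zheng et al. (2022), with a fixed number of spikes of fixed size. There the sharp constant is $1$.

### 3.4 Seasonal and sinusoidal signals

Now let $D=P(B)$, where $P(z)=\prod_\zeta(1-\zeta z)^{d_\zeta}$ is any fixed real polynomial of degree $p$. Let $d$ be the largest multiplicity $d_\zeta$ with $|\zeta|=1$, or zero if there is no such root. We consider data with no change.

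**Theorem 3.1.** *Let $m=0$ and $\beta=\gamma\log T$, with $\gamma>0$ fixed.*

*(i) If $\gamma>2/(d+1)$, then $\mathbb P(\hat m=0)\to1$.*

*(ii) If every $\zeta$ on the unit circle is a root of unity, and $\gamma<2/(d+1)$, then $\mathbb P(\hat m=0)\to0$.*

This covers every combination of polynomial trend, seasonality of integer period and damped oscillation. Part (ii) can fail for other periods. For $0<\omega<\pi$, let $\mu$ be the supremum of those $\nu$ for which $|\sin\ell\omega|\le\ell^{1-\nu}$ for infinitely many positive integers $\ell$. This is the irrationality exponent of $\omega/\pi$, taken to be infinite when $\omega/\pi$ is rational.

**Theorem 3.2.** *Let $D=1-2\cos(\omega)B+B^2$, $m=0$ and $\beta=\gamma\log T$, with $\gamma>0$ fixed. Put*
$$\gamma^*=1-\frac1{2\mu-1}.$$
*If $\gamma>\gamma^*$, then $\mathbb P(\hat m=0)\to1$. If $\gamma<\gamma^*$, then $\liminf_T\mathbb P(\hat m=0)=0$.*

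It is classical that $\mu\ge2$, that $\mu=2$ for almost every $\omega$, and that every value in $[2,\infty]$ occurs (Bugeaud, 2004). So $\gamma^*$ equals $1$ for rational periods, equals $\frac23$ for almost all periods, and takes every value in between.

## 4 Discussion

For recurrences with roots in $(0,1]$, the penalty needed for consistency is set by three quantities: the decay times, the total detection window and the number of changes. The value $2\log T$ is the largest that the critical penalty can be, to first order.

The results have limits. They assume Gaussian noise of known variance. They identify only the leading term, and lower-order terms will matter at practical sample sizes. We have not optimised the accuracy of the estimated locations; for a fixed piecewise linear signal, Do et al. (2026) obtain a sharper rate. We also do not address the computation of (2.1).

It remains open whether Condition 2.2 can be removed. So do the cases of complex roots with true changes present, of several irrational frequencies, and of sign constraints on $Dg$.

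## Appendix A: Proofs of Section 2

Write $\lambda=\log T$ and $\kappa=p(p+1)$, and take $T$ large. Positive constants $C,c$ depend only on $p$ unless we say otherwise. Throughout, $\beta\le3\lambda$. We use the deterministic Lemmas C.1 to C.4 of Appendix C.

Condition 2.1 gives $r_j\le\min(\delta_j,\delta_{j+1})/200$. Since $\mathcal S(\Delta,n)$ decreases for $n\ge L_1$, we also have $w_j<L_1+1$.

### A.1 Preliminary bounds

*Proof of Lemma 2.1.* The signal $\hat f-v\mathbf 1_I$ has at most $|J(\hat f)\setminus I|+|J(F)\cap I|+2p$ changes. Comparing its penalised cost with that of $\hat f$ gives (2.2). Comparing with $\hat f+su$, and optimising over $s$, gives (2.3). ∎

The signals whose changes lie in a given set of $k$ points form a subspace of dimension $k+p$. There are at most $T^k$ such sets, and $\mathbb P(\chi^2_l>y)\le2^{l/2}e^{-y/4}$. Hence, with probability tending to one,
$$\langle\varepsilon,g\rangle^2\le8(|J(g)|+1)\,\lambda\,\|g\|^2\quad\text{for all }g\in\mathbb R^T. \tag{A.1}$$

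**Lemma A.1.** *If $\varepsilon=x-f$ satisfies (A.1), then $\hat f$ has a change in every zone, and for every interval $I$,*
$$\|\hat f-f\|_I^2\le C\{1+|J(f)\cap I|+|J(\hat f)\cap I|\}\,\lambda .$$

*Proof.* For the inequality, use (2.2) with $F=f$, and apply (A.1) to $(\hat f-f)\mathbf 1_I$.

Suppose that $\hat f$ has no change in $Z_j$. Then $I=[\tau_j-pw_j,\tau_j+r_j]$ contains at most $p$ of its changes. Lemma C.1 gives $A\lambda\le\mathcal S(\Delta_j,w_j)\le C\|\hat f-f\|_I^2\le C'\lambda$, which is false for large $A$. ∎

### A.2 Proof of Proposition 2.1

Here constants may also depend on $M$ and $Q$. Fix $R=(a,b]$ and a $q$-admissible $g$.

Call $a$, $b+1$ and the true changepoints in $R$ *anchors*. Call the other changes of $g$ in $R$ *free*. Label at most one free point in each zone as *matched*, in such a way that at most $q$ free points remain. Call those *extra*.

**Step 1: a scale for each free point.** For free $s$, let $n(s)$ be the largest $n\in\{2,4,8,\dots\}$ with the following property: the interval $[s-2\kappa n,s+2\kappa n]$ contains no anchor, and $n\le L_k$, where $k$ is the number of free points in it. Put $n(s)=1$ if there is no such $n$.

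Let $U(s)=[s-4\kappa n(s),s+4\kappa n(s)]$. The property fails at $2n(s)$, so
$$U(s)\text{ contains an anchor, or contains exactly }k\text{ free points with }L_k<2n(s). \tag{A.2}$$

**Step 2: approximation.** Partition $\mathbb Z$ into consecutive blocks of length $\lceil n(s)/\lambda^2\rceil$, with one block starting at $0$. Let $I(s)$ be the block containing $s$. If $|I(s)|>1$, Lemma C.3 applies at each point of $I(s)$ with $n=n(s)$. This gives $\|g\|_{I(s)}^2\le C\|g\|_R^2/\lambda^2$.

Write $g\mathbf 1_R=g_1+g_2$, where $g_2$ is the restriction of $g$ to the union of the blocks $I(s)$ that have more than one point. Then $g_2$ has at most $C$ changes. So, on (A.1),
$$|\langle\varepsilon,g_2\rangle|\le C\lambda^{-1/2}\|g\|_R .$$

Every change of $g_1$ is an anchor, is a one-point block, or lies within $p$ of an end of $R$ or of a block. Thus $g_1$ belongs to a subspace of dimension at most $C$ that is determined by $R$ and the list of blocks. Also $\|g_1\|\le\|g\|_R$.

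**Step 3: counting the lists of blocks.** Order the free points by increasing $n(s)$. Call $s$ a *leader* if no anchor is within $8\kappa n(s)$ of it, and $U(s)$ is disjoint from $U(s')$ for every earlier leader $s'$. There are at most $\lambda^C$ choices for the number of free points, their scales, and which of them are leaders.

A point $s$ that is not a leader is within $8\kappa n(s)$ of an anchor or of an earlier leader. That leader's block has length at most $n(s)$. Given the earlier blocks, there are therefore at most $C\lambda^2$ choices for $I(s)$.

Let $s$ be a leader. Then $U(s)$ contains at most one matched point. Indeed, two would belong to adjacent zones $Z_j$ and $Z_{j+1}$. This forces $8\kappa n(s)\ge2r_j$, and hence $|s-\tau_j|\le8\kappa n(s)$, which is excluded.

Let $k$ be the number of extra points in $U(s)$, and put
$$N_k(R)=\frac{|R|}{L_k}+\sum_{\tau_j\in R}\Big(1+\frac{w_j}{L_{k+1}}\Big)\ \ge\ 1 .$$

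- If $U(s)$ has no matched point, then $k\ge1$, and $n(s)>L_k/2$ by (A.2). There are at most $C\lambda^2N_k(R)$ choices for $I(s)$.
- If $U(s)$ has a matched point in $Z_j$, then $n(s)>L_{k+1}/2$ and $|s-\tau_j|\le r_j+4\kappa n(s)$. For each $j$ there are at most $C\lambda^2(1+w_j/L_{k+1})$ choices. The total is at most $C\lambda^2N_k(R)$ if $k\ge1$. It is at most $C\lambda^2$ if $k=0$, because $w_j\le2L_1$.

The leaders' windows are disjoint, so their values of $k$ sum to at most $q$. The number of lists is therefore at most
$$\lambda^C\sum\ \prod_lN_{k_l}(R),$$
where the sum is over all sequences of positive integers $(k_l)$ with total at most $q$, including the empty sequence.

For $q=0$ this bound is $\lambda^C$. For $q\ge1$ we sum it over $R$. For every $k\ge1$ we have $N_k(R)\le N_k\le e^{k\beta^*/2}$ and $\sum_RN_k(R)\le CN_k$. There are at most $CN_1$ regions. So the total number of subspaces is at most $\lambda^Ce^{q\beta^*/2}$.

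**Step 4: union bound.** For $l\le C$ and $y\ge1$ we have $\mathbb P(\chi_l^2>y)\le Cy^Ce^{-y/2}$. Take $y=q\beta^*+C'\log\lambda$ with $C'$ large. With probability tending to one, the projection of $\varepsilon$ on each of the subspaces has squared norm at most $y$. Then $|\langle\varepsilon,g\rangle_R|\le(\sqrt y+C\lambda^{-1/2})\|g\|_R$, which gives (2.5). ∎

### A.3 Passing from local regions to the whole series

The next lemma removes the term $2p$ from (2.2).

**Lemma A.2.** *Let $H,Q\ge1$, $M\ge2(p+1)(2Q+1)$ and $R=R_M(j)$. Suppose that $\hat f$ has a change in every zone. Suppose also that $q_R(\hat f)\le Q$, $q_R(F)\le Q$, and that $v=\hat f-F$ satisfies $\|v\|_R^2\le H\lambda$. Then there is a local region $R'\subset R$, containing cell $j$, such that*
$$\beta\{q_{R'}(\hat f)-q_{R'}(F)\}\le2\langle x-F,v\rangle_{R'}-\|v\|_{R'}^2+CH\lambda/\sqrt M. \tag{A.3}$$
*Moreover, there is a signal $G$ with*
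$$\|G-F\|\le\|v\|_{R'}+C\sqrt{H\lambda/M},$$
*whose excess is at most that of $\hat f$ in each cell of $R'$, and at most that of $F$ in every other cell.*

*Proof.* We choose each end of $R'$ separately. If there are fewer than $M$ cells on that side of cell $j$, we let $R'$ extend to the end of the data.

Otherwise, divide those $M$ cells into $\lfloor M/(p+1)\rfloor$ groups of $p+1$ consecutive cells. In at least $M/(2p+2)$ groups, both $\hat f$ and $F$ have zero excess. In one of these, the squared norm of $v$ is at most $CH\lambda/M$. Take the longest of the $p$ segments between the true changes of that group, and let its length be $\delta$. End $R'$ at the cell boundary in the middle of this segment.

Apply Lemma C.4 to $v$ at each such end, with $n=\lfloor\delta/(4\kappa)\rfloor$. Let $Y$ consist of one point from each of $p$ zones of the group. Whichever points we choose, they are within $Cn$ of the cut. We obtain $u$, with at most $4p$ changes and $\|u\|^2\le CH\lambda/M$, such that
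$$D(v\mathbf 1_{R'}+u)=(Dv)\mathbf 1_{R'}\quad\text{outside the chosen points.}$$

Put $\tilde f=\hat f-v\mathbf 1_{R'}-u$. Outside the chosen points, $D\tilde f$ equals $DF$ in $R'$ and $D\hat f$ elsewhere. In each zone used, choose the point to be the change of $F$ if the zone is in $R'$, and the change of $\hat f$ otherwise. If there is no such change, choose any point.

Then $|J(\hat f)|-|J(\tilde f)|\ge q_{R'}(\hat f)-q_{R'}(F)$. By optimality, the left side of (A.3) is at most
$$\|x-\tilde f\|^2-\|x-\hat f\|^2=2\langle x-F,v\rangle_{R'}-\|v\|_{R'}^2+2\langle x-\hat f+v\mathbf 1_{R'},u\rangle+\|u\|^2 .$$
By (2.3) and the Cauchy–Schwarz inequality, the last two terms total at most $CH\lambda/\sqrt M$.

For the second claim, choose the points with the roles of $F$ and $\hat f$ exchanged. This gives a correction $u'$ with the same bound. Take $G=F+v\mathbf 1_{R'}+u'$. ∎

### A.4 Proof of Theorem 2.1(i)

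Let $Q=\lceil16p/\epsilon\rceil$, and let $M$ be a constant to be chosen. Work on the event where (A.1) holds and (2.5) holds for $1\le q\le Q+2p$. Put $g=\hat f-f$.

By Lemma A.1 we can select one change of $\hat f$ in each zone. Call its remaining changes extra. We must show that there are none.

First, every $R=R_M(j)$ contains fewer than $Q$ extra changes. Otherwise, let $I$ be an initial interval of $R$ containing exactly $Q$ of them. Then $g\mathbf 1_I$ is $(Q+2p)$-admissible on $R$, and $|J(\hat f)\cap I|-|J(f)\cap I|\ge Q-1$. By (2.2) and (2.5),
$$(Q-1-2p)\beta\le2\langle\varepsilon,g\rangle_I-\|g\|_I^2\le(Q+2p)\beta^*+o(\lambda).$$
This gives $Q\epsilon\le3(4p+1)+o(1)$, contrary to the choice of $Q$.

Next, (2.2) and (2.5) on $R$ give
$$\|g\|_R^2\le2\sqrt{(3Q+1)\lambda}\,\|g\|_R+6p\lambda .$$
So $\|g\|_R^2\le H\lambda$, where $H$ depends on $p$ and $Q$ but not on $M$.

Finally, suppose that cell $j$ contains an extra change. Apply Lemma A.2 with $F=f$. Then $q=q_{R'}(\hat f)$ lies in $[1,Q]$, and (A.3) and (2.5) give
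$$q\beta\le q\beta^*+o(\lambda)+CH\lambda/\sqrt M .$$
For sufficiently large $M$ this contradicts $\beta\ge\beta^*+\epsilon\lambda$. ∎

### A.5 Proof of Theorem 2.1(ii)

For a given $k\le p+1$, put $z^2=k\beta+\epsilon\lambda/5$. Call $(R,F)$ a *decoy* if $R=R_M(j)$ for some $j$, the signal $F$ has excess at most $k$ in cell $j$ and none in the rest of $R$, and
$$\|F-G\|_R\ge z-o(\sqrt\lambda)\quad\text{for every }G\text{ with }q_R(G)=0. \tag{A.4}$$
All $o(\cdot)$ terms below are uniform over the decoys considered.

**Lemma A.3.** *Suppose that for every large fixed $M$ there are $N$ decoys $(R_i,F_i)$, with $2\log N\ge z^2+\epsilon\lambda/5$. Suppose that the vectors $\xi_i=(F_i-f)\mathbf 1_{R_i}$ are within distance $o(1)$ of mutually orthogonal vectors of norm $z$. Then $\mathbb P(\hat m>m)\to1$.*

*Proof.* Let $\mathbb P_i$ be the law of $f+\xi_i+\varepsilon$. We first show that $N^{-1}\sum_i\mathbb P_i$ is within $o(1)$ of $\mathbb P$ in total variation. For this we may replace the $\xi_i$ by the orthogonal vectors.

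The likelihood ratio is then $N^{-1}\sum_i\exp(zX_i-z^2/2)$, with $X_i$ independent standard Gaussian. Retain only the terms with $X_i\le z+\lambda^{1/4}$. The result has mean $\Phi(\lambda^{1/4})\to1$, and variance at most $N^{-1}\exp(z^2/2+z\lambda^{1/4})\to0$. So the likelihood ratio tends to $1$ in $L^1$.

Let $\mathcal B$ be the set of data $x$ for which $x-f$ satisfies (A.1) and some minimiser has $\hat m\le m$. It now suffices to show that $\mathbb P_i(\mathcal B)\to0$ uniformly in $i$. Drop the index $i$. On $\mathcal B$, Lemma A.1 shows that this minimiser has one change in each zone and no others, and that $\|\hat f-f\|_R^2=O(\lambda)$.

Under $\mathbb P_i$, the vector $x-F$ is standard Gaussian on $R$. Put $v=\hat f-F$, which equals $(\hat f-f)-\xi$ on $R$. Apply Proposition 2.1 with $q=0$ to the first term, and a Gaussian tail bound to the second. Outside an event of probability $o(1)$, on $\mathcal B$,
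$$\langle x-F,v\rangle_{R'}=o(\lambda)\quad\text{for all local regions }R'\subset R.$$

Then (2.2) gives $\|v\|_R^2\le(k+2p)\beta+o(\lambda)\le H\lambda$, with $H$ depending only on $p$. Lemma A.2 gives $\|v\|_{R'}^2\le k\beta+C\lambda/\sqrt M+o(\lambda)$. It also supplies $G$ with $q_R(G)=0$ and
$$\|F-G\|^2\le k\beta+C\lambda/\sqrt M+o(\lambda).$$
For large $M$ this contradicts (A.4). ∎

It remains to construct the decoys. Put $m'=\max(m,1)$, and fix $0<\eta<\epsilon/4$. If Condition 2.2 is not assumed, also take $2\eta<\liminf(\beta^*-2\log m')/\lambda$.

By passing to subsequences, we may assume that one fixed $k$ attains the maximum in (2.4), and that one of the following cases holds for all $T$.

**Case (a): $N_k\ge m'T^\eta$ and $T/L_k\ge N_k/3$.**

Let $b^{(k)}=(b^{(k)}_t)_{t\ge0}$ be the impulse response of $\prod_{i=k}^p(1-\alpha_iB)^{-1}$. For $k=p+1$ it is a unit impulse. Then $b^{(k)}_0=1$, and $Db^{(k)}$ is supported on $[0,k-1]$. Also $0\le b^{(k)}_t\le(t+1)^pe^{-t/L_k}$. So, with $\ell=\lceil\lambda^2L_k\rceil$, its norm on $[\ell,T)$ is at most $T^{p+1}e^{-\lambda^2}$.

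Segments of length at least $T/(2m+2)$ cover at least half of the data, and each has length $\delta\ge cT^\eta L_k$. In the second quarters of these segments, choose $N\ge cT/\ell$ disjoint intervals $I$ of length $\ell$. Then $2\log N\ge k\beta^*-o(\lambda)$, which is enough for Lemma A.3.

For each $I$, form $F$ by adding to $f$ the translate of $b^{(k)}$ that starts at $\min I$, scaled to have norm $z$ on $I$. Let $R=R_M(j)$, where cell $j$ contains $I$. The restrictions of these bumps to their intervals are the required orthogonal vectors.

To check (A.4), let $q_R(G)=0$ and $\|F-G\|_R\le z$. Then $\|G-f\|_R\le3z$, and $G-f$ has no change within $\delta/8$ of $I$. Lemma C.3, for a window with no changes, gives $\|G-f\|_I\le Cz\sqrt{\ell/\delta}=o(z)$. Hence $\|F-G\|_I\ge z-o(z)$.

**Case (b): $N_k\ge m'T^\eta$ and $T/L_k<N_k/3$.**

Now $W/L_{k+1}\ge N_k/3$. Since $W\le T$, we have $k\le p$. Put $\ell=\lceil\lambda^2L_{k+1}\rceil$.

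The changes with $w_j\ge W/(2m)$ account for at least half of $W$, and satisfy $w_j\ge cT^\eta L_{k+1}$. For each of them, fill $[w_j/(2\lambda^2),w_j/\lambda^2]$ with disjoint intervals $[n,n+\ell)$, and put $I=\tau_j+[n,n+\ell)$. This gives $N\ge cW/(\lambda^2\ell)$ intervals, so again $2\log N\ge k\beta^*-o(\lambda)$.

Let $h$ be the impulse response of $\prod_{i\le k}(1-\alpha_iB)^{-1}$, and let $y$ be the convolution of $b^{(k+1)}$ with $h\mathbf 1_{[0,n)}$. Then $Dy$ is a unit impulse at $0$, plus a sequence supported on $[n,n+k-1]$. As $L_{k+1}\le n\le L_1$, Young's inequality gives
$$\|y\|\le\prod_{i=k+1}^pL_i\cdot\sqrt n\,\prod_{i=2}^k\min(n,L_i)=\mathcal S(1,n)^{1/2}.$$
The ratio $\mathcal S(\Delta,n)/n$ is non-decreasing for $n\le L_1$. Hence $\Delta_j^2\|y\|^2\le A\lambda n/(w_j-1)=o(1)$.

Form $F$ from $f$ by subtracting $\Delta_jy_{\,\cdot-\tau_j}$, and adding the translate of $b^{(k+1)}$ that starts at $\min I$, scaled to have norm $z$ on $I$. This removes the change at $\tau_j$ and creates at most $k+1$ changes in $Z_j$. So the excess is at most $k$. With $R=R_M(j)$, the vector $(F-f)\mathbf 1_R$ is within $o(1)$ of a vector of norm $z$ supported on $I$.

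If $q_R(G)=0$, then $G-f$ has at most one change within $n/2$ of $I$. Lemma C.3, for a window with at most one change, gives $\|G-f\|_I\le C\sqrt{\ell/n}\,\|G-f\|_R$. Now (A.4) follows as in Case (a).

**Case (c): $N_k<m'T^\eta$.**

Here $\beta^*<2\log m'+2\eta\lambda$. So Condition 2.2 is in force, and $2\log m\ge\beta+\epsilon\lambda/2$. We construct decoys with $k=1$, so that $z^2\le2\lambda$. Constants may now depend on $M$.

By Condition 2.2 and Markov's inequality, there are $N\ge cm$ disjoint regions of $2M+1$ cells in which all segments meeting the region have comparable lengths. Fix one such region $R$, with these lengths in $[n,Cn]$, where $n$ is the smallest.

The ratio $\mathcal S(\Delta,l)/l^{2p-1}$ is non-increasing in $l$, and $\mathcal S(\Delta_j,w_j-1)<A\lambda$ when $w_j>1$. Condition 2.2 therefore gives
$$r_j=o\big(\min(n,L_1)\big)\quad\text{for }\tau_j\in R. \tag{A.5}$$

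Let $s$ be the point $\lfloor n/3\rfloor$ to the right of the central true change. Let $h$ be a signal whose only change is at $s$. Define
$$\psi(\theta)=\min\{\|G+\theta h-f\|_R:\ q_R(G)=0\}.$$
The restrictions of these $G$ to $R$ form a finite union of subspaces, none of which contains the restriction of $h$. So $\psi$ is continuous and unbounded, with $\psi(0)=0$. Choose $\theta$ with $\psi(\theta)=z$, and let $F=G+\theta h$ attain the minimum. The vectors $(F-f)\mathbf 1_R$ have norm $z$ and disjoint supports, so only (A.4) remains.

Let $q_R(G')=0$, and suppose that $y=F-G'$ has $\|y\|_R\le z$. We will translate $y$ locally, so that $f$ takes over the role of $G'$.

Apply Lemma C.1 to $G'-f$, with $[a,b]=Z_j$ and window length $\lfloor\min\{n/(8p),L_1\}\rfloor$. Since $\|G'-f\|_R\le2z$, Condition 2.2 shows that $G'$ has a change in $Z_j$ of size $\Gamma_j=\Delta_j(1+o(1))$. Let its position be $\tau_j+a_j'$. Let $\tau_j+a_j$ be the change of $F$ in $Z_j$, taking $a_j=0$ if there is none. Put
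$$y^{(j)}_t=(\Delta_j/\Gamma_j)\,y_{t+a_j'},\qquad s_j=\tau_j+a_j-a_j',\qquad I_j=\big(\tau_j-\lfloor n/6\rfloor,\ \tau_j+\lfloor n/6\rfloor\big].$$
On $I_j$, the sequence $Dy^{(j)}$ is an impulse $-\Delta_j$ at $\tau_j$, plus an impulse at $s_j$.

For $n/12\le|t-\tau_j|\le n/4$, Lemma C.2(b) with window length $n_0=\lfloor n/(50\kappa)\rfloor$ gives
$$|y_t|\le\frac{Cz}{\sqrt n},\qquad |y_t-y_{t-1}|\le\frac{Cz}{\sqrt n\,\min(n,L_1)} .$$
With (A.5), this has two consequences. First, $\|y^{(j)}\|_{I_j}^2\le\|y\|_{I_j}^2+o(\lambda)$. Second, on the $\kappa n_0$ points up to either cut defining $I_j$, the difference $y^{(j)}-y$ has no change and has norm $o(\sqrt\lambda)$.

Replace $y$ by $y^{(j)}$ on each $I_j$. Repair every cut by Lemma C.4, taking $Y$ to be any $p$ of the points $s_j$. We obtain $y'$ with
$$\|y'\|_R\le\|y\|_R+o(\sqrt\lambda),$$
such that the changes in $R$ of $G''=f+y'-\theta h$ lie among the $s_j$.

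Each $s_j$ lies in $Z_j$. Otherwise the only change of $y'$ in $Z_j$ would be $-\Delta_j$ at $\tau_j$. Lemma C.1 would then bound $A\lambda$ by $\|y'\|_R^2\le3\lambda$ times a constant depending only on $p$, which is false for large $A$.

Thus $q_R(G'')=0$, and $z=\psi(\theta)\le\|y'\|_R$. This proves (A.4), and completes the proof of Theorem 2.1. ∎

## Appendix B: Proofs of Section 3

### B.1 Proof of Proposition 3.1

Take $w_1=T$, and let the zone be the whole of $[1,T]$. Then (2.4) gives $\beta^*=(2/p)\lambda+O(1)$. The proof of Proposition 2.1 still applies, since there is at most one matched point and $w_1\le L_1$.

Suppose that $\hat m=q+1\ge2$. The first step of Section A.4 gives $q<Q$. Comparing $\hat f$ with $f$ then gives $q\beta\le q\beta^*+o(\lambda)$, which is false. So $\hat m\le1$ with probability tending to one.

By (2.5) with $q=0$, the least penalised cost with one change is $\|\varepsilon\|^2+\beta+O_P(\log\lambda)$. The least cost with no change is $\|\varepsilon\|^2+E+O_P(1+\sqrt E)$. Comparing the two gives both claims. ∎

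### B.2 Proof of Theorem 3.1

In the rest of this appendix, constants may depend on $P$. For the upper bounds we may assume $\gamma\le3$, because raising the penalty cannot create changes in a fit that had none.

When $m=0$ there is one cell, so Section A.4 makes no cuts. Sections A.2 and A.4 then use the roots of $D$ only through Lemma C.3. For part (i), it therefore suffices to prove that lemma with $L_k=T$ for $k\le d$, and $L_k=1$ otherwise. This is done next.

**Lemma B.1.** *Let $d\ge1$. If $g$ has at most $d$ changes in $I=[t-n,t+n]\subset[1,T]$, then $|g_t|\le C\sigma$, where $\sigma=\|g\|_I/\sqrt n$.*

*Proof.* We may take $n$ large. Let the changes be $t_1,\dots,t_k$, with sizes $a_1,\dots,a_k$. Let $y^\zeta=P_\zeta(B)g$, where $P_\zeta(z)=P(z)/(1-\zeta z)^{d_\zeta}$. By partial fractions, $g_t$ is a fixed linear combination of the values $y^\zeta_{t'}$ with $t-p\le t'\le t$. It suffices to bound these.

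For $\phi$ supported within $3n/4$ of $t$, summation by parts gives
$$\sum_ia_i\phi_{t_i}=\sum_sy_s^\zeta\,\{(1-\zeta B^{-1})^{d_\zeta}\phi\}_s. \tag{B.1}$$
If $|\zeta|=1$ and $\phi_s=\zeta^{-s}\psi_s$, the term in braces is $\zeta^{-s}\{(1-B^{-1})^{d_\zeta}\psi\}_s$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$.

First take $|\zeta|=1$ with $d_\zeta=d$, and $\psi_s=\chi((s-t)/n)\prod_{j\ne i}(s-t_j)$. Its $d$th differences are $O(1/n)$, because $k\le d$. So (B.1) gives
$$|a_i|\prod_{j\ne i}|t_i-t_j|\le C\sigma\quad\text{whenever }|t_i-t|\le n/2. \tag{B.2}$$

Now put $\chi_s=\chi(2(s-t)/n)$. If $|\zeta|\ne1$, the equation $(1-\zeta B^{-1})^{d_\zeta}G=\mathbf 1_{\{t'\}}$ has a solution that decays exponentially in both directions. Taking $\phi_s=\chi_sG_s$ in (B.1), and using (B.2), gives $|y^\zeta_{t'}|\le C\sigma$.

If $|\zeta|=1$, write $l=d_\zeta$. Let $G$ solve $(1-B^{-1})^lG=\mathbf 1_{\{t'\}}$ and vanish after $t'$. On $I$, its $r$th differences are $O(n^{l-1-r})$ for $r<l$, and are at most $1$ in modulus for $r=l$.

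Let $\Pi$ be the polynomial of least degree that interpolates $G$ at the first $\min(k,l)$ changes. By the discrete Rolle theorem, a divided difference of order $r$ on integer nodes is bounded in modulus by the largest modulus of an $r$th difference on their hull. Newton's formula now gives two facts. The $r$th differences of $\Pi$ are $O(n^{l-1-r})$ on $I$, and $|(G-\Pi)(t_i)|\le\prod_{j\ne i}|t_i-t_j|$ for every $i$.

By Leibniz's rule, $\psi_s=\chi_s(G-\Pi)(s)$ satisfies $(1-B^{-1})^l\psi=\mathbf 1_{\{t'\}}+O(1/n)$. So (B.1) and (B.2) again give $|y_{t'}^\zeta|\le C\sigma$. ∎

For the lower bounds we use the following.

**Lemma B.2.** *Let $m=0$. Suppose there are $N\to\infty$ vectors $b_i$, each with at most $k$ changes, that are uniformly within $o(1)$ of orthonormal vectors. If $\liminf 2\log N/(k\beta)>1$, then $\mathbb P(\hat m=0)\to0$.*

*Proof.* We have $\max_i\langle\varepsilon,b_i\rangle=(1+o_P(1))\sqrt{2\log N}$. If $\hat m=0$, then $x-\hat f$ is $\varepsilon$ minus its projection on a fixed $p$-dimensional space, and that projection has norm $O_P(1)$. With probability tending to one, this contradicts (2.3) for some $u=b_i$. ∎

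For part (ii), let $r$ be a common order of the roots of unity. The function $(1-z^r)^d/P(z)$ has no pole on the unit circle. Its Laurent coefficients there form a real sequence $b$ that decays exponentially in both directions, and $Db$ has $d+1$ non-zero entries. Apply Lemma B.2 to normalised translates of $b$, centred $\lceil\lambda^2\rceil$ apart and at least that far from the ends of the data. Here $N=T^{1-o(1)}$ and $k=d+1$. ∎

### B.3 Proof of Theorem 3.2

**Upper bound.** If $\mu=\infty$, use Theorem 3.1(i) with $d=1$. Otherwise, choose $\nu>\mu$ such that $\theta=1/(2\nu-1)$ satisfies $1-\theta<\gamma$. Then $\theta\le\frac13$, and $|\sin\ell\omega|\ge c\ell^{1-\nu}$ for all $\ell\ge1$.

By Section A.4, it suffices to prove (2.5) with $\beta^*=(1-\theta)\lambda$. Define scales, blocks and leaders as in Section A.2, with $L_1=L_2=T$, and $L_k=1$ for $k>2$.

Between consecutive changes $s$ and $s+\ell$, the signal $g$ agrees on $[s-1,s+\ell-1]$ with a sinusoid of frequency $\omega$. Its amplitude $a$ satisfies
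$$\ell a^2\le C\|g\|^2,\qquad a|\sin\ell\omega|\le|g_{s-1}|+|g_{s+\ell-1}|. \tag{B.3}$$
The first bound also holds for the two end pieces. The two values in the second bound are shared with the neighbouring pieces.

Call two changes $\{s,s'\}$ a *close pair* if $n(s)\ge2$ and $\ell=|s-s'|\le n(s)$. All other changes and anchors are then at least $11n(s)$ from both. So close pairs are disjoint, and $n(s)/2\le n(s')\le2n(s)$.

If $s$ is in no close pair and $n(s)\ge2$, both pieces adjacent to it have length at least $n(s)$. The first bound in (B.3) then gives the estimate on $I(s)$ needed in Step 2 of Section A.2.

For a close pair, the two outer pieces have squared amplitude at most $C\|g\|^2/n(s)$. By (B.3), the middle piece has squared amplitude at most
$$\frac{C\|g\|^2}{\ell+n(s)\sin^2\ell\omega}\le\frac{C\|g\|^2}{\varrho},$$
where $\varrho$ is $\max\{\ell,n(s)^\theta\}$ rounded down to a power of two. So Step 2 remains valid if we give both members of the pair new blocks, of length $\lceil\varrho/\lambda^2\rceil$. Given the old blocks, there are at most $\lambda^Cn(s)/\varrho\le\lambda^Cn(s)^{1-\theta}$ choices for the two new ones.

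For given scales, Step 3 bounds the number of lists of old blocks by $\lambda^C\prod T/n(s)$, where the product is over leaders. By (A.2), the window of a leader $s$ contains at least three changes, and each of them has scale less than $4n(s)$. These windows are disjoint. With at most $q$ changes, the number of subspaces is therefore at most
$$\lambda^C\max_{n(\cdot)}\prod_{s\in J(g)}\Big(\frac T{n(s)}\Big)^{1/3}n(s)^{(1-\theta)/2}\le\lambda^CT^{q(1-\theta)/2},$$
because $(1-\theta)/2\ge\frac13$. Step 4 completes the proof.

**Lower bound.** Choose $1<\nu'<\nu<\mu$ with $\gamma<1-1/(2\nu'-1)$. Let $\ell\to\infty$ along integers with $|\sin\ell\omega|\le\ell^{1-\nu}$, and take $T=\lfloor\ell^{2\nu'-1}\rfloor$. Put
$$h_t=\sin\{(t+1)\omega\}\,\mathbf 1_{\{t\ge0\}},\qquad b_t=h_t-\cos(\ell\omega)\,h_{t-\ell}.$$
Then $Db$ has at most two non-zero entries, and $\|b\|^2_{[0,\ell)}\ge c\ell$. For $t\ge\ell$ we have $|b_t|\le|\sin\ell\omega|$. So $\|b\|^2_{[\ell,T]}\le T\ell^{2-2\nu}=o(\ell)$.

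Apply Lemma B.2 to the normalised translates of $b$ by multiples of $\ell$, with $k=2$. Since $N\ge cT^{1-1/(2\nu'-1)}$, we obtain $\mathbb P(\hat m=0)\to0$ along these values of $T$. ∎

## Appendix C: Sign-change techniques for recurrences

We return to the operator $D$ of Section 2. For $1\le n\le T$ and $0\le j\le p$, put
$$D_j=\prod_{i\le j}(1-\alpha_iB),\qquad\pi_j=\prod_{i\le j}\min(n,L_i).$$
We use two identities. The first is
$$\prod_{i\le j}(1-\alpha_i^nB^n)=K_j(B)D_j,\qquad K_j(z)=\prod_{i\le j}\sum_{r=0}^{n-1}\alpha_i^rz^r. \tag{C.1}$$
The polynomial $K_j$ has degree $j(n-1)$ and non-negative coefficients, and $(1-e^{-1})^j\pi_j\le K_j(1)\le\pi_j$. The second identity is, for $s<t$,
$$y_t-\alpha^{t-s}y_s=\sum_{s<r\le t}\alpha^{t-r}\{(1-\alpha B)y\}_r. \tag{C.2}$$
The intervals $I$ in the following lemmas are assumed to lie in $[1,T]$.

**Lemma C.1.** *Let $r=p(n-1)$ and $I=[a-pn,b+r]$. Suppose that all changes of $g$ in $[a-r,b+r]$ lie in $[a,b]$, and that their sizes sum to $\Gamma$. Then*
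$$\mathcal S(\Gamma,n)\le C\{1+(b-a)/n\}\,\|g\|_I^2 .$$

*Proof.* Apply (C.1) with $j=p$ to $g$, and sum over $[a,b+r]$. The right side gives $\Gamma K_p(1)$. The left side has modulus at most $2^p(b-a+r+1)^{1/2}\|g\|_I$. ∎

**Lemma C.2.** *The following hold for any ordering of the factors of $D$, with $\sigma=\|g\|_I/\sqrt n$.*

*(a) If $|I|=(p+1)n$, then $D_jg\le C\sigma/\pi_j$ at some point of $I$, and $D_jg\ge-C\sigma/\pi_j$ at some point of $I$.*

*(b) If $I=(a-\kappa n,a]$ contains no change of $g$, then $|(D_jg)_a|\le C\sigma/\pi_j$.*

*Proof.* (a) Among the last $n$ points of $I$ there is a $t$ with $\sum_{i=0}^pg_{t-in}^2\le\sigma^2$. At $t$, the left side of (C.1) applied to $g$ has modulus at most $2^p\sigma$. The right side is $K_j(1)$ times a weighted average of values of $D_jg$ in $I$.

(b) We show by downward induction on $j$ that the bound holds at every $t\in I$ with $t\ge a-j(p+1)n$ at which $D_jg$ is defined. For $j=p$, the sequence $D_jg$ vanishes there.

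For $j<p$, apply (a) to the $(p+1)n$ points ending at $a-j(p+1)n$. Carry each of the two resulting one-sided bounds forward to $t$ by (C.2), with $y=D_jg$ and $\alpha=\alpha_{j+1}$. By the inductive hypothesis, the sum in (C.2) has modulus at most $C\min(n,L_{j+1})\sigma/\pi_{j+1}=C\sigma/\pi_j$. ∎

The next lemma says that a bump much narrower than $L_k$ needs more than $k$ changes.

**Lemma C.3.** *Let $0\le k\le p$ and $n\le L_k$. If $g$ has at most $k$ changes in $I=[t-\kappa n,t+\kappa n]$, then $g_t^2\le C\|g\|_I^2/n$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Put $\sigma=\|g\|_I/\sqrt n$, and suppose that $|g_t|>C'\sigma$ with $C'$ large. Let $I_j=[t-j(p+1)n,t+j(p+1)n]$.

We show by induction that $I_j$ contains $\min(j,k)+1$ points at which $D_jg$ alternates in sign and has modulus at least $\gamma_j=c_j|g_t|/\pi_j$. Here $c_j>0$ depends only on $p$. The case $j=0$ is trivial. The case $j=p$ gives $k+1$ changes in $I$, a contradiction.

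Let $t_0<\dots<t_r$ be such points for some $j<p$. Write $y=D_jg$ and $\alpha=\alpha_{j+1}$. Apply Lemma C.2(a) to the two components of $I_{j+1}\setminus I_j$. This gives $t_{-1}<t_0$ and $t_{r+1}>t_r$ with
$$y_{t_{-1}}\operatorname{sgn}(y_{t_0})\le C\sigma/\pi_j,\qquad y_{t_{r+1}}\operatorname{sgn}(y_{t_r})\le C\sigma/\pi_j .$$

Put $X_i=y_{t_i}-\alpha^{t_i-t_{i-1}}y_{t_{i-1}}$. For $0\le i\le r$, the number $X_i$ has the sign of $y_{t_i}$ and modulus at least $\gamma_j/2$. If $j<k$, then $n\le L_{j+1}$, so $\alpha^n\ge\frac14$. In that case $X_{r+1}$ has the opposite sign to $y_{t_r}$, and modulus at least $c\gamma_j$.

By (C.2), $X_i$ is a combination of the values of $D_{j+1}g$ on $(t_{i-1},t_i]$, with positive weights of total at most $2\kappa\min(n,L_{j+1})$. So each of these intervals contains a point where $D_{j+1}g$ has the sign of $X_i$ and modulus at least $\gamma_{j+1}$, for a suitable $c_{j+1}$. This completes the induction. ∎

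The last lemma lets us cut a signal while altering its changes only at $p$ prescribed points.

**Lemma C.4.** *Let $n\ge2$, $\rho\ge1$ and $a+p\le T$. Suppose that $v$ has no change in $I=(a-\kappa n,a]$. Let $Y\subset(p,T]$ consist of $p$ points within $\rho n$ of $a$. Then there is $u\in\mathbb R^T$, with at most $2p$ changes and $\|u\|\le C_\rho\|v\|_I$, such that*
$$D(v\mathbf 1_{[1,a]}+u)=(Dv)\mathbf 1_{[1,a]}\quad\text{outside }Y .$$
*Here $C_\rho$ depends only on $p$ and $\rho$.*

*Proof.* Reorder the factors of $D$ so that those with $L_j<n$ come first. Put $\zeta=D(v\mathbf 1_{[1,a]})-(Dv)\mathbf 1_{[1,a]}$, which is supported on $(a,a+p]$.

Let $\phi$ be any sequence on $\mathbb Z$ supported in $(p,T]\setminus Y$, and put $\phi^{(j)}=\prod_{i>j}(1-\alpha_iB^{-1})\phi$. Applying the factors of $D$ one at a time gives
$$\langle\zeta,\phi\rangle=-\sum_{j=1}^p\alpha_j\,(D_{j-1}v)_a\,\phi^{(j)}_{a+1}. \tag{C.3}$$

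Let $U=[a-\rho n,a+\rho n]$. We claim that, for $1\le j\le p$,
$$\max_U|\phi^{(j)}|\le C_\rho\sqrt n\,\pi_{j-1}\|\phi^{(0)}\|,\qquad\|\phi^{(j)}\|_U\le C_\rho\,\pi_j\|\phi^{(0)}\|. \tag{C.4}$$

If $L_j<n$, we use $\phi^{(j)}_t=\sum_{r\ge0}\alpha_j^r\phi^{(j-1)}_{t+r}$. With norms taken on $\mathbb Z$, this gives $\|\phi^{(j)}\|\le L_j\|\phi^{(j-1)}\|$ and $|\phi^{(j)}_t|\le\sqrt{L_j}\,\|\phi^{(j-1)}\|$. This proves (C.4) for these $j$.

For the remaining $j$, say that $y$ alternates on $t_1<\dots<t_l$ if $(-1)^iy_{t_i}\ge0$ for each $i$. Both $\phi^{(p)}$ and $-\phi^{(p)}$ alternate on $Y$, where they vanish. By (C.2) with time reversed, if $\pm\phi^{(j)}$ alternates on $j$ points of $U$, then $\pm\phi^{(j-1)}$ alternates on $j-1$ points of $U$. So every $\phi^{(j)}$ with $j\ge1$ takes both a non-negative and a non-positive value in $U$.

If $L_j\ge n$, then $\alpha_j^n\ge\frac14$. We can therefore use the same identity to move in either direction from those two points, and obtain
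$$\max_U|\phi^{(j)}|\le C_\rho\sum_U|\phi^{(j-1)}|\le C_\rho\sqrt n\,\|\phi^{(j-1)}\|_U .$$
Now (C.4) follows by induction.

Combining (C.3), (C.4) and Lemma C.2(b) gives $|\langle\zeta,\phi\rangle|\le C_\rho\|v\|_I\|\phi^{(0)}\|$. Thus $\phi^{(0)}\mapsto-\langle\zeta,\phi\rangle$ is a linear functional on a subspace of $\mathbb R^T$, with norm at most $C_\rho\|v\|_I$. Let $u$ be the vector in that subspace which represents it. Since $\langle u,\phi^{(0)}\rangle=\langle Du,\phi\rangle$, we have $Du=-\zeta$ outside $Y$. In particular, the changes of $u$ lie in $Y\cup(a,a+p]$. ∎
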